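# Sharp Generic Complexity Exponents for Lipschitz Problems with Partially Computable Constraints, Attained with a Single Space-Filling Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-dimensional problems with $m$ non-convex constraints and known Lipschitz constants, in which each functional can be computed only where the preceding constraints hold. An algorithm must guarantee accuracy $\varepsilon$ relative to the $\varepsilon$-reserved solution. In the worst case this takes of order $\varepsilon^{-N}$ evaluations of every functional. We describe an index method on one Peano-type curve that does much better for arbitrary Lipschitz functionals and almost all linear perturbations of the objective and shifts of the right-hand sides. It computes the $\nu$th functional at most $\varepsilon^{-\kappa}$ times, up to a power of $\log(1/\varepsilon)$, where

$$\frac1\kappa=\frac1N+\frac1{N(N-1)}+\dots+\frac1{N\cdots(N-s+1)}+\frac2{N\cdots(N-s)}$$

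and $s=\min\{m+1-\nu,\max\{N-3,0\}\}$. For $s=0$ this means $\kappa=N/2$. Each exponent is best possible: for suitable functionals it is also a lower bound, on a set of perturbations of positive measure, for all algorithms that guarantee their answers.

**Key words.** Non-convex programming, partial computability, space-filling curves, generic complexity.

## 1. Introduction

The index method (Strongin and Markin (1986), Strongin and Sergeyev (2000)) checks the constraints of a multi-extremal problem one at a time and stops at the first violation. It therefore applies when later functionals are undefined at points violating earlier constraints. Multi-dimensional problems are first reduced to one dimension by a space-filling curve. Strongin (1992) proved convergence for problems having an $\varepsilon$-reserved solution, and introduced joint curves to recover information on nearness that a single curve loses. Later versions are due to Sergeyev *et al.* (2001, 2003). These convergence results leave two questions open. How many times must each functional be computed? Does the reduction to one curve increase these numbers?

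Worst-case analysis is uninformative here, since a uniform grid already has the optimal order $\varepsilon^{-N}$ (see Nemirovsky and Yudin (1983)). Without functional constraints, the cost of an individual problem has been expressed through its nearly optimal sets (Perevozchikov (1990), Hansen *et al.* (1991), Bachoc *et al.* (2021); see also Zhao (2026)). For partially computable constraints we know of no published matching bounds beyond the worst case.

We let the functionals be arbitrary and discard only a small set of linear perturbations of the objective and of right-hand sides. This is the classical notion of a generic program (Spingarn and Rockafellar (1979), Drusvyatskiy *et al.* (2016)). Our upper bound is uniform in the functionals, as in smoothed analysis (Spielman and Teng (2004), Beier and Vöcking (2006)).

In this setting, with $N$ and $m$ fixed and the Lipschitz constants known, both questions are answered up to logarithmic factors. The optimal exponent for the objective is $N/2$. For the last constraint it is $N(N-1)/(N+1)$ when $N\ge3$. It grows as one moves to earlier constraints, until $N-3$ constraints are involved. One algorithm with a single scanning attains all these exponents at once, and no algorithm with a guaranteed answer, whether it uses joint scannings or no curves at all, improves any of them. If all functionals are computable everywhere, the exponent for the total number of evaluations is $N/2$. So, for $m\ge1$, partial computability raises this exponent exactly when $N\ge4$.

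Section 2 describes the algorithm and Section 3 proves a geometric estimate. Sections 4 and 5 contain the upper and lower bounds.

## 2. Algorithm with Nested Deletions

PROBLEM. Let $D=[-1/2,1/2]^N$ and let $\|\cdot\|$ be the maximum norm. By *data* we mean functions $g_1,\dots,g_m,\varphi:D\to[-1,1]$ with Lipschitz constant 1. Other known bounds are reduced to these by scaling, and partially defined functionals are represented by Lipschitz extensions. The data determine the problems

$$v(a,b)=\min\{\varphi_a(y):\ y\in D,\ g_i(y)\le b_i,\ 1\le i\le m\},\qquad \varphi_a(y)=\varphi(y)-a\cdot y, \tag{2.1}$$

where $v=+\infty$ if there is no feasible point. The parameters of the problem to be solved are known and belong to

$$\Omega=A\times B,\qquad A=[-1/N,1/N]^N,\qquad B=[-1,1)^m. \tag{2.2}$$

Thus $\varphi_a$ has Lipschitz constant 2. The objective is counted as the $(m+1)$th functional. *Partial computability* means that the $i$th functional may be requested at $y$ only after it has been verified that

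$$g_k(y)\le b_k,\qquad 1\le k<i. \tag{2.3}$$

We write $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. Logarithms are to base 2. The letter $C$ denotes positive constants depending only on $N$ and $m$, which may differ from one occurrence to the next.

DEFINITION. An answer has *accuracy* $\varepsilon$ if it is either a feasible point $\hat y$ with

$$\varphi_a(\hat y)\le v(a,b-\varepsilon\mathbf 1)+\varepsilon, \tag{2.4}$$

or a true statement that $v(a,b-\varepsilon\mathbf 1)=+\infty$. An algorithm is *reliable* if it gives such an answer for all data, all $(a,b)\in\Omega$ and any given $\varepsilon\in(0,1/2]$. The number of its evaluations of the $\nu$th functional is denoted by $T_\nu(\varepsilon)$.

Here $v(a,b-\varepsilon\mathbf 1)$ is the value of the $\varepsilon$-reserved solution of Strongin (1992), with equal reserves in the functional constraints.

SPACE-FILLING CURVE. Let $y(x)$ be a Hilbert-type curve (see Strongin (1992), Section 2). The $M$th partition of $[0,1)$ consists of $2^{MN}$ equal half-open intervals. They correspond one-to-one to the closed subcubes of edge $2^{-M}$ into which $D$ is divided. The subcube $D(d)$ of an interval $d$ has edge $|d|^{1/N}$. We use two properties of this correspondence: $d'\subset d$ if and only if $D(d')\subset D(d)$, and $y(x)\in D(d)$ for $x\in d$. Below, "interval" and "subcube" refer to elements of these partitions.

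ITERATIONS. An iteration at $x$ computes the functionals at $y(x)$ in order, until a constraint is violated or the objective has been computed. The number of the last computed functional is the *index* $\nu(x)$. The *record* $\varphi^+$ is the least value of $\varphi_a$ found so far; initially $\varphi^+=+\infty$. Put

$$u_i(y)=g_i(y)-b_i\quad(1\le i\le m),\qquad u_{m+1}(y)=\varphi_a(y)-\varphi^+. \tag{2.5}$$

The *excess* of an iteration point is $f(x)=u_{\nu(x)}(y(x))$, always taken with the current record.

ALGORITHM. Let $M(\varepsilon)$ be the least integer $M$ with $2\cdot2^{-M}\le\varepsilon$. The algorithm performs sweeps $M=0,1,\dots,M(\varepsilon)$.

*Rule 1.* In sweep $M$, go through the intervals of the $M$th partition from left to right. Skip those contained in a deleted interval, and make an iteration at the midpoint of each of the others.

*Rule 2.* After each iteration, update the record.

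*Rule 3.* Then delete every interval $d$, of any partition, that contains an iteration point $x$ with

$$f(x)>2|d|^{1/N}. \tag{2.6}$$

Such a point is called a *witness* of $d$.

*Rule 4.* After the last sweep, return the record point. If there is none, state that $v(a,b-\varepsilon\mathbf 1)=+\infty$.

RELIABILITY. If $x$ is a witness of $d$, the Lipschitz conditions give, from that moment on,

$$u_{\nu(x)}(y)>0,\qquad y\in D(d). \tag{2.7}$$

It follows that after sweep $M$

$$\varphi^+\le v(a,b-2^{-M}\mathbf 1)+2\cdot 2^{-M}. \tag{2.8}$$

Indeed, suppose that $y'$ solves the problem with reserves $2^{-M}$, and take $d$ in the $M$th partition with $y'\in D(d)$. If $d$ was not skipped, its iteration was feasible and gave a value at most $\varphi_a(y')+2\cdot2^{-M}$. If $d$ was skipped, then (2.7) holds at the feasible point $y'$, which is possible only if $\varphi^+<\varphi_a(y')$. By (2.8), the algorithm is reliable.

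COMMENT 1. The rules combine the index scheme with the usual Lipschitz test of branch and bound (cf. Sergeyev *et al.* (2001), Bachoc *et al.* (2021)). They use only the responses of the reduced problem and lengths on the $x$-axis. Rule 3 allows one iteration of high index to remove a long interval, together with the slightly infeasible points in it. It is also important for the proof that every deleted interval contains its own witness.

## 3. Set of Nearly Optimal Lattice Points

Let $E\subset\mathbb Z^N$ consist of $n$ points, let $F:E\to\mathbb R$ be arbitrary, and let $\lambda\ge1$. Put

$$\omega_z(a)=F(z)-a\cdot z-\min_{z'\in E}\{F(z')-a\cdot z'\},\qquad X(a)=\{z\in E:\ \omega_z(a)\le\lambda\}. \tag{3.1}$$

THEOREM 1. *If $a$ is uniformly distributed in $A$, then*

$$\mathbb E\,|X(a)|\le C\lambda^{N/2}\sqrt n. \tag{3.2}$$

COMMENT 2. The proof adapts a familiar idea from cap coverings of convex bodies: the volume of a cap is played against the volume of a polar body (see Bárány and Larman (1988), Arya *et al.* (2023)). We need the form (3.2) because the sets $E$ arising below have no regular shape.

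*Proof.* Each $\omega_z$ is convex and non-negative, so the sets $S_z=\{a\in A:\omega_z(a)\le\lambda\}$ are convex. We have to estimate $\sum_z\operatorname{vol}S_z$.

Suppose that $\operatorname{vol}S_z\ge p>0$. By the theorem of John (1948), $S_z$ contains an ellipsoid $c+H$, with $H$ centered at the origin and $\operatorname{vol}H\ge N^{-N}p$. Call $c+H/2$ the *core* of $S_z$.

Let $a$ lie in the core, and let $z'\in X(a)$. For $h\in H/2$ we have $a+h\in S_z$, whence

$$h\cdot(z'-z)=\omega_z(a+h)-\omega_{z'}(a+h)-\omega_z(a)+\omega_{z'}(a)\le2\lambda .$$

Thus $z'-z$ belongs to $K=4\lambda H^\circ$, where $H^\circ$ is the polar ellipsoid. Since $c+H\subset A$, the semi-axes of $H$ are at most $N^{-1/2}$. Hence $K$ contains the unit cube centered at the origin, and the unit cubes centered at the lattice points of $K$ lie in $2K$. Therefore

$$|X(a)|\le\operatorname{vol}(2K)\le C\lambda^N/p. \tag{3.3}$$

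By (3.3), the cores of the sets $S_z$ of volume at least $p$ cover no point more than $C\lambda^N/p$ times. Each of them has volume at least $(2N)^{-N}p$, so there are at most $C\lambda^N/p^2$ such sets. Consequently the $k$th largest of the numbers $\operatorname{vol}S_z$ is at most $(C\lambda^N/k)^{1/2}$. Summation over $k\le n$ gives (3.2). ■

## 4. Number of Evaluations for Almost Every Problem

EXPONENTS. Write $(N)_t=N(N-1)\cdots(N-t+1)$ and define

$$\frac1{\kappa_s}=\sum_{t=1}^{s}\frac1{(N)_t}+\frac2{(N)_{s+1}}\quad(0\le s<N),\qquad \kappa_s=0\quad(s\ge N). \tag{4.1}$$

For $s\le N-2$ we have $1/\kappa_{s+1}-1/\kappa_s=(s+3-N)/(N)_{s+2}$. Hence the maximum

$$\kappa(N,k)=\max_{0\le s\le k}\kappa_s \tag{4.2}$$

is attained at $s=\min\{k,\max\{N-3,0\}\}$. In this section, probability and expectation refer to the uniform distribution on $\Omega$.

THEOREM 2. *For any data and any $\eta\in(0,1/2]$ there is a set of parameters $(a,b)$ of probability at least $1-\eta$ on which the algorithm of Section 2 satisfies*

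$$T_\nu(\varepsilon)\le\Big(\frac1\eta\log\frac1\varepsilon\Big)^{C}\,\varepsilon^{-\kappa(N,\,m+1-\nu)} \tag{4.3}$$

*for all $\varepsilon\in(0,1/2]$ and all $1\le\nu\le m+1$. On the same set, if the problem (2.1) is feasible and $\varepsilon\le\eta/C$, the algorithm returns a feasible point with $\varphi_a(\hat y)\le v(a,b)+C\varepsilon/\eta$.*

COMMENT 3. Since $\eta$ is arbitrary, the exponents in (4.3) hold for almost every $(a,b)$. No regularity condition is imposed on the data. The dependence on $1/\eta$ is polynomial, so drawing the parameters from a cube of edge $\sigma$ in $\Omega$ changes the bound only by a factor polynomial in $1/\sigma$.

*Proof.* We attach a chain of nested subcubes to each iteration and estimate the expected number of cubes at every level of a chain. The estimate for the lowest level alone is too weak. It improves because a chain can occur only if all its levels are non-empty. These steps are given by four lemmas.

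Put $w(a,b)=\min\{v(a,b),\,1+\max_D\varphi_a\}$. The first lemma is a quantitative form of calmness for almost all right-hand sides (Clarke (1976)).

LEMMA 1. *There is a number $P$, $1\le P\le C/\eta$, such that with probability at least $1-\eta/2$*

$$|w(a,b+\theta\mathbf 1)-w(a,b)|\le P|\theta|\qquad\text{for all real }\theta. \tag{4.4}$$

*Proof.* We may assume $m\ge1$. The function $w$ is lower semicontinuous, hence measurable. For fixed $a$, it is non-increasing on each line with direction $\mathbf 1$, and its total decrease is at most 3. Let $\mu$ be the corresponding Stieltjes measure on such a line. If (4.4) fails at the point $\theta_0$ of the line, then $\mu([\theta_0-h,\theta_0+h])>Ph$ for some $h>0$. By the Hardy–Littlewood inequality (Rudin (1987), Theorem 7.4), such points form a set of length at most $C\mu(\mathbb R)/P$. Fubini's theorem completes the proof. ■

Fix $\nu$, and consider an iteration of a sweep $M\ge1$ in which the $\nu$th functional is computed. Let $x$ be its point, $y=y(x)$ and $\delta=2^{-(M-1)}$. For a power of two $r\in[\delta,1]$, let $Q(r)$ be the subcube of edge $r$ whose interval contains $x$. Put

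$$h_k=\max\{u_1,\dots,u_k\},\qquad 1\le k\le m+1,$$

where the record is taken just before this iteration.

LEMMA 2. *There exist an integer $s$ with $0\le s\le m+1-\nu$, powers of two $\delta\le r_0<\dots<r_s\le1$, and constraint numbers $i_1<\dots<i_s$ and $k_1<\dots<k_s$ in $\{1,\dots,m\}$, such that*

$$h_{m+1}(y)\le8r_s, \tag{4.5}$$

$$|u_{i_t}(y)|\le8r_{t-1},\qquad 1\le t\le s, \tag{4.6}$$

$$\Big|\min_{Q(r_t)}h_{k_t}\Big|\le8r_{t-1},\qquad 1\le t\le s. \tag{4.7}$$

*Moreover, either $r_0=\delta$, or the interval of $Q(r_0)$ is deleted immediately after the iteration.*

*Proof.* (1) We first show that, for $k\le m$ and any power of two $r\in[\delta,1]$,

$$\min_{Q(r)}h_k\le-\delta\quad\Longrightarrow\quad h_{k+1}(y)\le4r. \tag{4.8}$$

Let $d$ be the interval of $Q(r)$. It lies in no deleted interval, because the present iteration is made in it. Take $y'\in Q(r)$ with $h_k(y')\le-\delta$, and an interval $d''\subset d$ of the $(M-1)$th partition with $y'\in D(d'')$.

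If $d''$ was not skipped in sweep $M-1$, its iteration satisfied the first $k$ constraints. If it was skipped, it lies in a deleted interval $d'$. The intervals $d$ and $d'$ are nested and $d\not\subset d'$, so $d'\subset d$. By (2.7) applied at $y'$, the witness of $d'$ has index greater than $k$.

In both cases $d$ contains an earlier iteration point $x'$ with $\nu(x')>k$. Since $d$ is not deleted, $f(x')\le2r$, and so $h_{k+1}(y(x'))\le2r$. The Lipschitz conditions now give (4.8).

(2) For $\nu\le k\le m+1$, let $\rho_k$ be the least power of two with $\rho_k\ge\delta$ and $h_k(y)\le8\rho_k$. These numbers are non-decreasing in $k$. They do not exceed 1, since all $u_i\le2$.

Let $k_1<\dots<k_s$ be the values $k\in\{\nu,\dots,m\}$ with $\rho_{k+1}>\rho_k$. Put $r_0=\rho_\nu$ and $r_t=\rho_{k_t+1}$. Then (4.5) holds, and

$$h_{k_t}(y)\le8r_{t-1}\le4r_t<h_{k_t+1}(y)=u_{k_t+1}(y)\le8r_t. \tag{4.9}$$

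From (4.8) and (4.9),

$$-\delta<\min_{Q(r_t)}h_{k_t}\le h_{k_t}(y)\le8r_{t-1}, \tag{4.10}$$

which gives (4.7). If $s\ge1$, choose $i_1\le k_1$ with $u_{i_1}(y)=h_{k_1}(y)$, and put $i_t=k_{t-1}+1$ for $t\ge2$. Then (4.6) follows from (4.10) for $t=1$ and from (4.9) for $t\ge2$.

(3) If $r_0>\delta$, then $h_\nu(y)>4r_0$. The first $\nu-1$ constraints hold at $y$, so $u_\nu(y)>4r_0$. Thus the iteration has index $\nu$, leaves the record unchanged, and is a witness of the interval of $Q(r_0)$. ■

Call the collection of numbers $s,r_t,i_t,k_t$ the *type* of the iteration. For any collection of this form put

$$\xi_0=0,\qquad \xi_t=\log\frac{r_t}{r_{t-1}}\quad(1\le t\le s),\qquad \xi_{s+1}=\log\frac1{r_s},$$

$$U_t=\sum_{l=t+1}^{s}(N-l)\xi_l+\frac{N-s}2\,\xi_{s+1},\qquad0\le t\le s. \tag{4.11}$$

LEMMA 3. *For each type there are families $\mathcal Q_0,\dots,\mathcal Q_s$ of subcubes, depending on $(a,b)$, such that*

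$$\mathbb E\,|\mathcal Q_t|\le CP^{N/2}\,2^{U_t-\xi_t},\qquad 0\le t\le s. \tag{4.12}$$

*If (4.4) holds, then $Q(r_t)\in\mathcal Q_t$ for every iteration of this type and every $t$.*

*Proof.* (1) Put $r=r_s$. Divide $B$ into cells $\beta+[0,r)^m$, and let $\beta$ refer to the cell containing $b$. Let $E_\beta$ be the set of centers $c$ of subcubes of edge $r$ for which

$$g_i(c)\le\beta_i+10r\quad(1\le i\le m),\qquad g_{i_j}(c)\ge\beta_{i_j}-10r\quad(1\le j\le s).$$

A given center belongs to $E_\beta$ with probability at most $Cr^s$. Hence $\mathbb E|E_\beta|\le Cr^{s-N}$. Put

$$G(a,\beta)=\Big\{c\in E_\beta:\ \varphi_a(c)\le\min_{E_\beta}\varphi_a+11(P+1)r\Big\}.$$

The centers lie in a translate of $r\mathbb Z^N$. For fixed $\beta$, apply Theorem 1 with $F=\varphi/r$ and $\lambda=11(P+1)$. Averaging over $\beta$ and using the concavity of the square root, we obtain

$$\mathbb E\,|G(a,\beta)|\le CP^{N/2}r^{-(N-s)/2}=CP^{N/2}2^{U_s}. \tag{4.13}$$

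(2) Assume (4.4), and let $c$ be the center of $Q(r)$ for an iteration of the given type. By (4.5) and (4.6), $c\in E_\beta$. Also,

$$\varphi_a(y)\le w(a,b-\delta\mathbf 1)+2\delta+8r.$$

This follows from (2.8) and (4.5) when $v(a,b-\delta\mathbf 1)$ is finite, and from the definition of $w$ otherwise. Hence $\varphi_a(c)\le w(a,b)+(P+11)r$.

Every $c'\in E_\beta$ is feasible for the right-hand sides $b+10r\mathbf 1$, so $\varphi_a(c')\ge w(a,b)-10Pr$. Therefore $c\in G(a,\beta)$.

(3) Call a subcube of edge $r_t$ a *candidate* if it lies in a subcube of edge $r$ with center in $G(a,\beta)$. Let $\mathcal Q_t$ consist of the candidates $Q$, with centers $c_Q$, that satisfy

$$|g_{i_j}(c_Q)-b_{i_j}|\le9\max\{r_t,r_{j-1}\},\qquad1\le j\le s, \tag{4.14}$$

and, if $t\ge1$, also

$$\Big|\min_Qh_{k_t}\Big|\le8r_{t-1}. \tag{4.15}$$

Under (4.4), the inclusion $Q(r_t)\in\mathcal Q_t$ follows from part (2), (4.6) and (4.7).

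(4) Fix $a$ and $\beta$. There are $|G(a,\beta)|(r/r_t)^N$ candidates. For one of them, let $S$ be the set of $b$ in the cell for which it belongs to $\mathcal Q_t$. We claim that

$$r^{-m}\operatorname{vol}S\le C\,2^{-\xi_t}\prod_{j=1}^s\frac{\max\{r_t,r_{j-1}\}}r. \tag{4.16}$$

For $t=0$ this follows from (4.14). Let $t\ge1$. Replacing $b$ by $b+\theta\mathbf 1$ lowers $\min_Qh_{k_t}$ by exactly $\theta$. By (4.15), the sets

$$S+17\,l\,r_{t-1}\mathbf 1,\qquad l\in\mathbb Z,\quad 0\le l\le r_t/(17r_{t-1}),$$

are therefore disjoint. There are at least $2^{\xi_t}/17$ of them. They all lie in a box with edges $19\max\{r_t,r_{j-1}\}$ in the directions $i_j$ and edges $2r$ in the other directions. This proves (4.16).

Finally,

$$\log\Big[\Big(\frac r{r_t}\Big)^N\prod_{j=1}^s\frac{\max\{r_t,r_{j-1}\}}r\Big]=\sum_{l=t+1}^s(N-l)\xi_l=U_t-U_s,$$

because each $\xi_l$ with $t<l\le s$ is subtracted once for every $j\le l$. Together with (4.13) and (4.16), this gives (4.12). ■

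LEMMA 4. *Let $\Delta\ge0$. If $\xi_t\le U_t+\Delta$ for $1\le t\le s$, then*

$$U_0\le\kappa_s\log(1/r_0)+C\Delta. \tag{4.17}$$

*Proof.* We use the identity $U_{t-1}=U_t+(N-t)\xi_t$.

If $s\ge N$, then $U_{N-1}\le0$. For $1\le t<N$ we have $U_{t-1}\le(N-t+1)U_t+N\Delta$. Hence $U_0\le C\Delta$.

If $s<N$, define

$$\alpha_s=\frac{N-s}2,\qquad \alpha_{t-1}=\frac{(N-t+1)\alpha_t}{1+\alpha_t}\quad(t=s,\dots,1).$$

By downward induction, $0<\alpha_t\le N-t$ and $\alpha_{t-1}\le N-t$. The recursion reads $1/\alpha_{t-1}=(1+1/\alpha_t)/(N-t+1)$, so $\alpha_0=\kappa_s$.

Put $W_t=\log(1/r_t)$. We prove $U_t\le\alpha_tW_t+C\Delta$ by downward induction, starting from $U_s=\alpha_sW_s$. Given this inequality for some $t\ge1$, put $\gamma=N-t-\alpha_{t-1}\ge0$. Then $(1+\gamma)\alpha_t=\alpha_{t-1}$, and

$$U_{t-1}=U_t+\gamma\xi_t+\alpha_{t-1}\xi_t\le(1+\gamma)U_t+\gamma\Delta+\alpha_{t-1}\xi_t\le\alpha_{t-1}(W_t+\xi_t)+C\Delta .$$

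Since $W_t+\xi_t=W_{t-1}$, the induction is complete. ■

*Proof of Theorem 2.* (1) There are at most $C(p+1)^m$ types with $r_0=2^{-p}$. Define $\Delta_p$ by

$$2^{\Delta_p}=C_1P^{N/2}\eta^{-1}(p+1)^{m+2},$$

where $C_1=C_1(N,m)$ is sufficiently large. By (4.12) and Markov's inequality, with probability at least $1-\eta/2$,

$$|\mathcal Q_t|\le2^{U_t-\xi_t+\Delta_p} \tag{4.18}$$

for all $p\ge0$, all types with $r_0=2^{-p}$, and all $t$. Fix parameters satisfying both (4.4) and (4.18).

(2) If some iteration has a given type, then all the families $\mathcal Q_t$ of this type are non-empty. By (4.18), the assumption of Lemma 4 holds with $\Delta=\Delta_p$. Therefore

$$|\mathcal Q_0|\le2^{\kappa_sp+C\Delta_p}.$$

At most $2^N+1$ iterations of one type share a cube $Q(r_0)$. Indeed, those with $r_0=\delta$ belong to sweep $p+1$, which makes at most $2^N$ iterations in the interval of this cube. An iteration with $r_0>\delta$ deletes that interval.

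Now sum over the types with $s\le m+1-\nu$ and $p\le M(\varepsilon)\le\log(1/\varepsilon)+2$, and add the single iteration of sweep 0. Since $\eta^{-1}\log(1/\varepsilon)\ge2$, constant factors are absorbed in its power, and (4.3) follows.

(3) If (2.1) is feasible and $P\varepsilon<1$, then (4.4) gives

$$w(a,b-\varepsilon\mathbf 1)\le v(a,b)+P\varepsilon<1+\max_D\varphi_a.$$

Thus $v(a,b-\varepsilon\mathbf 1)\le v(a,b)+P\varepsilon$, and the last assertion follows from (2.4). ■

## 5. Problems with Nested Terraces

The chains of Lemma 2 describe a real obstacle. Each constraint may be slightly violated on a flat region that hides the next functional from the algorithm. We now construct data in which such regions are nested and the assumptions of Lemma 4 hold almost with equality.

THEOREM 3. *For any $N\ge1$, $m\ge0$ and $1\le\nu\le m+1$ there exist data and a subset of $\Omega$ of positive measure with the following property. For each $(a,b)$ in this subset, the problem (2.1) is feasible, and there is $\varepsilon_0(a,b)>0$ such that every reliable algorithm obeying (2.3) satisfies*

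$$T_\nu(\varepsilon)\ge\Big(\log\frac1\varepsilon\Big)^{-C}\varepsilon^{-\kappa(N,\,m+1-\nu)},\qquad 0<\varepsilon\le\varepsilon_0(a,b). \tag{5.1}$$

*The same bound holds for the expectation of $T_\nu(\varepsilon)$ for randomized algorithms that attain accuracy $\varepsilon$ with probability at least $2/3$ on every problem.*

*Proof.* Let $s=\min\{m+1-\nu,\max\{N-3,0\}\}$. We use the $s$ constraints with numbers $\nu,\dots,\nu+s-1$ and rename them $g_1,\dots,g_s$. All other constraint functions are identically $-1$. By (2.3), none of $g_1,\dots,g_s,\varphi$ can be evaluated at a point without an evaluation there that is counted in $T_\nu$.

It is convenient to allow values and Lipschitz constants up to $11N$ in absolute value, and to take all coordinates of $a$ and $b$ in $[-1/4,1/4]$. Dividing the functionals, $a$, $b$ and $\varepsilon$ by $11N$ restores the normalization of Section 2.

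OBJECTIVE. Put

$$\varphi(y)=-\sum_{i\le s}y_i+\frac12\sum_{i>s}y_i^2,\qquad y^0=(b_1,\dots,b_s,a_{s+1},\dots,a_N).$$

Then

$$\varphi_a(y)-\varphi_a(y^0)=\sum_{i\le s}(1+a_i)(b_i-y_i)+\frac12\sum_{i>s}(y_i-a_i)^2. \tag{5.2}$$

Our constraints will satisfy $g_t(y)\ge y_t$. Hence $\varphi_a(y)\ge\varphi_a(y^0)$ at all feasible points.

SCALES. For each integer $j\ge j_0$, called a *generation*, define

$$q_{s+1}=2^j,\qquad q_t=j^{-5}q_{t+1}^{\,N-t}\quad(t=s,\dots,1),$$

$$r_{s+1}=2^{-j},\qquad r_{t-1}=r_t/q_t\quad(t=s+1,\dots,1). \tag{5.3}$$

In particular, $r_s=r_{s+1}^2$. We have $\log q_t=j\,(N)_{s+1}/(N)_t+O(\log j)$, so by (4.1)

$$\log q_1^N=j\,(N)_{s+1}+O(\log j),\qquad \log\frac1{r_0}=\frac{j\,(N)_{s+1}}{\kappa_s}+O(\log j). \tag{5.4}$$

Choose $j_0$ so large that $q_t\ge8$ in all generations and $s\,8^N\sum_{j\ge j_0}j^{-4}\le1/2$. Also fix $\Gamma$ such that $r_0\ge2^{-\Gamma j}$ in every generation $j$.

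CONSTRAINTS. A *terrace* for the $t$th constraint, with center $c$ and size $r$, is the function

$$\tau(y)=c_t+r-2\max\{0,\|y-c\|-r\}.$$

For $\|y-c\|\le r$ it equals $c_t+r\ge y_t$. It never exceeds $y_t+2r$, and it does not exceed $y_t$ when $\|y-c\|\ge3r$. We say that it *affects* the points with $\|y-c\|<3r$.

For each $j\ge j_0$ and $1\le t\le s$, take an independent Poisson point process in $\mathbb R^N$ of intensity $j^{-4}r_t^{-N}$. At each of its points place a terrace of size $r_t$ for the $t$th constraint. Let $g_t(y)$ be the supremum of $y_t$ and all the terraces for this constraint. This function has Lipschitz constant 2, and $|g_t|\le1$ on $D$. It does not depend on $(a,b)$.

Using the scales of generation $j$, let $Z_j$ be the set of points $z\in D$ such that

$$g_t(y)>b_t\quad\text{for all }y\in D\text{ with }\|y-z\|\le r_t/2,\qquad1\le t\le s, \tag{5.5}$$

$$g_t(z)\le b_t+r_{t-1},\qquad1\le t\le s, \tag{5.6}$$

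$$\varphi_a(z)\le\varphi_a(y^0)+3Nr_s. \tag{5.7}$$

LEMMA 5. *Fix $(a,b)$. With probability at least $1/2$ over the terraces, the point $y^0$ is feasible and*

$$\operatorname{vol}Z_j\ge\tfrac12(r_1/2)^N\qquad\text{for all sufficiently large }j. \tag{5.8}$$

*Proof.* (1) The expected number of terraces whose center $c$ and size $r$ satisfy $\|c-y^0\|\le4r$ is $s\,8^N\sum_{j\ge j_0}j^{-4}\le1/2$. Let $\mathcal E$ be the event that there are none. It has probability at least $1/2$, and it implies that $y^0$ is feasible.

(2) Fix $j$ and put $c^{s+1}=y^0$. For $t=s,\dots,1$, select $c^t$ uniformly at random among the points of the process $(j,t)$ that lie in the box

$$|c_i-b_i|\le\frac{r_t}8\quad(i<t),\qquad b_t<c_t+r_t\le b_t+r_{t-1},\qquad|c_i-c_i^{t+1}|\le\frac{r_{t+1}}8\quad(i>t). \tag{5.9}$$

The box is independent of this process. By (5.3), the expected number of points in it is

$$\mu=j^{-4}\,4^{1-N}q_{t+1}^{\,N-t}/q_t=4^{1-N}j.$$

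Thus the selection fails with probability at most $se^{-\mu}$, which is summable in $j$.

Suppose that it succeeds. By (5.9) and $q_{t+1}\ge8$, we have $\|c^t-c^{t+1}\|\le r_{t+1}/4$. Every point $z$ of the cube $K=\{z:\|z-c^1\|\le r_1/4\}$ therefore satisfies

$$\|z-c^t\|\le(r_1+\dots+r_t)/4\le r_t/2,\qquad1\le t\le s+1. \tag{5.10}$$

In particular, $K\subset D$. For $t\le s$, the points within distance $r_t/2$ of $z$ lie on the flat part of the $t$th selected terrace, and its level exceeds $b_t$. This gives (5.5).

Further, $|z_i-b_i|\le2r_s$ for $i\le s$, and $|z_i-a_i|\le\sqrt{r_s}/2$ for $i>s$. So (5.7) follows from (5.2). If no unselected terrace affects $z$, then $g_t(z)=c_t^t+r_t$, and (5.6) holds as well.

(3) Condition on success and on the selected centers. In each box (5.9), the remaining points of the corresponding process are uniformly distributed, and their expected number is $\mu/(1-e^{-\mu})-1\le\mu$. The distribution of all other points is unchanged. Hence, in every process, the mean density of unselected points is at most the original intensity.

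It follows that a given $z\in K$ is affected by an unselected terrace of a generation $j'\ge j/\Gamma$ with conditional probability at most

$$s\,6^N\sum_{j'\ge j/\Gamma}(j')^{-4}\le Cj^{-3}.$$

By Markov's inequality, such terraces affect more than half of $K$ with probability at most $Cj^{-3}$. By the Borel–Cantelli lemma, almost surely, for all large $j$ the selection succeeds and at least half of $K$ is unaffected by them.

A terrace of a generation $j'<j/\Gamma$ has size $r>2^{-j}$, and $2^{-j}\ge\|z-y^0\|$ on $K$. On the event $\mathcal E$ it therefore affects no point of $K$. Since $\operatorname{vol}K=(r_1/2)^N$, we obtain (5.8). ■

*Proof of Theorem 3.* By Fubini's theorem, there is a realization of the terraces for which the conclusion of Lemma 5 holds on a set of parameters of positive measure. Fix this realization and such parameters.

Given a small $\varepsilon$, take the largest $j$ with $r_0\ge\varepsilon$. For $z\in Z_j$ introduce the modified data

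$$\tilde g_t(y)=g_t(y)-2\max\{0,\,r_{t-1}-2\|y-z\|\},\qquad 1\le t\le s,$$

$$\tilde\varphi(y)=\varphi(y)-5N\max\{0,\,r_s-2\|y-z\|\}.$$

Their absolute values and Lipschitz constants do not exceed $11N$. By (5.6), the point $z$ satisfies all constraints of the modified problem with reserve $\varepsilon$. By (5.7), the modified value function satisfies

$$\tilde v(a,b-\varepsilon\mathbf 1)+\varepsilon\le\varphi_a(y^0)-2Nr_s+\varepsilon<\varphi_a(y^0). \tag{5.11}$$

The two problems cannot be distinguished at points outside the cube $V_z=\{y:\|y-z\|<r_0/2\}$. If $\|y-z\|\ge r_s/2$, no functional has changed at $y$. Otherwise $r_{t-1}/2\le\|y-z\|<r_t/2$ for some $1\le t\le s$. Then $g_1,\dots,g_t$ are unchanged at $y$ and the $t$th constraint is violated by (5.5), so the changed functionals cannot be requested there.

For the same reason, a feasible point of the modified problem outside $V_z$ is feasible for the original problem and has the same objective value, which is at least $\varphi_a(y^0)$. By (5.11), every correct answer to the modified problem is a point of $V_z$.

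Now run the algorithm on the original data. If it makes no evaluation counted in $T_\nu$ inside $V_z$ and returns no point of $V_z$, then the same run is an erroneous run on the modified data. This has probability at most $1/3$. A single point belongs to $V_z$ for a set of $z$ of volume at most $r_0^N$. Integration over $z\in Z_j$ therefore gives

$$(\mathbb E\,T_\nu(\varepsilon)+1)\,r_0^N\ge\tfrac23\operatorname{vol}Z_j ,$$

where the expectation is over the random choices of the algorithm, if any. By (5.8),

$$\mathbb E\,T_\nu(\varepsilon)+1\ge\tfrac13\,2^{-N}q_1^N .$$

We have $j\le\log(1/\varepsilon)$, and the scale $r_0$ of generation $j+1$ is less than $\varepsilon$. Hence (5.4) yields (5.1). ■

COMMENT 4. Suppose that all functionals may be computed everywhere. Let each iteration compute all of them, and use the excess $f(x)=h_{m+1}(y(x))$ in Rule 3. The estimate (2.8) still holds, and the conclusion of Lemma 2 holds with $s=0$ and $r_0=\rho_{m+1}$. The rest of Section 4 then gives the exponent $N/2$. This exponent is sharp, because the construction above with $s=0$ bounds the number of evaluations of $\varphi$ without using (2.3). The difference $\kappa(N,m)-N/2$ is therefore due to partial computability alone.

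COMMENT 5. Theorem 3 applies in particular to reliable algorithms with any number of joint scannings. Thus joint scannings cannot lower the exponents of Theorem 2. This statement concerns the worst data with typical parameters. It does not exclude gains on particular problems or in the factors depending on $N$, and it says nothing about methods that do not guarantee their answers.

NUMERICAL EXAMPLE. The table gives the exponents for problems with $m=3$ constraints.

| $N$ | worst case | $g_1$ | $g_2$ | $g_3$ | $\varphi$ |
|---|---|---|---|---|---|
| 3 | 3 | 3/2 | 3/2 | 3/2 | 3/2 |
| 4 | 4 | 12/5 | 12/5 | 12/5 | 2 |
| 5 | 5 | 60/17 | 60/17 | 10/3 | 5/2 |
| 6 | 6 | 360/77 | 60/13 | 30/7 | 3 |
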